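# The Worst Case of the Duplication Approximation for the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's maximum likelihood (ML) upper bound on the capacity of the binary deletion channel depends on the largest number of ways in which a given length-$m$ sequence can arise from a length-$n$ sequence by deletions. For $n=Fm$ with $F$ an integer, Li approximated this maximum by repeating every bit $F$ times, and posed two hypotheses: the approximation is worst for the alternating sequence, and it loses only a subexponential factor. We determine the worst case for every integer $F\ge2$. The smallest approximation ratio has order $\sqrt m\,\theta^m$, where $\theta$ is explicit and decreases from $4/(3\sqrt3)$ to $2/e$ as $F$ grows. The leading constant is found exactly for odd $F$ and within $7\%$ for even $F$. The second hypothesis therefore fails for every such $F$. We prove the first for all $m$ above an absolute threshold, which we do not compute, and show that the alternating sequences are then the only minimizers. Finally, at deletion probability $d=1-1/F$, the ML bound strictly exceeds its duplication estimate, which itself exceeds $0.278(1-d)$.

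## I. Introduction

The binary deletion channel (BDC) removes each input bit independently with probability $d$. Li [1] bounded its capacity $C(d)$ through a sum, over all outputs, of the largest likelihood that any input gives to that output. Each term of the sum is an extremal problem, called the *maximum deletion matching* (MDM) problem. The explicit estimates in [1] replace its solution by a stretched copy of the output.

In this work we find how much this replacement can lose. We prove a lower bound on the approximation ratio for all outputs and construct inputs that match it.

### A. Background

Let $\#(\mathbf x,\mathbf y)$ be the number of occurrences of $\mathbf y$ as a subsequence of $\mathbf x$. For $\mathbf y\in\{0,1\}^m$, put $\overline\#(\mathbf y)=\max_{\mathbf x\in\{0,1\}^n}\#(\mathbf x,\mathbf y)$. With $m=\lceil n(1-d)\rceil$ and $h$ the binary entropy, the ML bound is
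$$C(d)\le \overline C(d):=\liminf_{n\to\infty}\frac1n\log\sum_{\mathbf y\in\{0,1\}^m}\overline\#(\mathbf y)-h(d).$$

Suppose $n=Fm$ for an integer $F\ge2$, and let $\mathbf y$ have run lengths $\ell_1,\ell_2,\dots$. Repeating each bit $F$ times gives an input with $\overline\#_{\rm dup}(\mathbf y)=\prod_i\binom{F\ell_i}{\ell_i}$ occurrences of $\mathbf y$. The *duplication ratio* and its worst case are
$$\gamma(n,F,\mathbf y)=\frac{\overline\#_{\rm dup}(\mathbf y)}{\overline\#(\mathbf y)},\qquad \gamma(n,F)=\min_{\mathbf y\in\{0,1\}^m}\gamma(n,F,\mathbf y).$$
Write $\mathbf a_m=0101\cdots$ for the alternating sequence of length $m$. Computations at small lengths led Li to two statements.

**Hypothesis 1** [1]. The minimum $\gamma(n,F)$ is attained at $\mathbf a_m$.

**Hypothesis 2** [1]. $\frac1n\log\gamma(n,F)\to0$ as $n\to\infty$.

Theorem 1 proves Hypothesis 1 for all sufficiently large $m$, with a threshold independent of $F$. It also shows that the limit in Hypothesis 2 is $\frac1F\log\theta<0$, where
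$$\theta:=\frac{2F}{F+1}\Big(\frac{F-1}{F+1}\Big)^{(F-1)/2}.$$

### B. Previous Work

Menon and Singh [2] solved the MDM problem for outputs with at most three runs. They also observed that for $m\ge4$ and $n=m+2$, the best input for $\mathbf a_m$ is alternating. Kenyon [3] studied a fixed output as $n\to\infty$. He showed that the maximal density of $1010$ is $3/(4e^2)$, which exceeds the value $3/32$ given by duplication, and he treated several outputs of length five. His optimizer for $1010$ is constant near its ends and mixed in between. Our construction has a similar shape, as does the best input for $\mathbf a_7$ in [1, Table II].

Bruda [4] bounded $\#(\mathbf x,\mathbf y)$ in terms of the runs of both sequences, with equality when both alternate. Algorithms for ML estimation from one output are studied in [5]. These works do not determine the worst duplication ratio for growing $m$.

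Some of our tools are classical. Counting subsequences by matrix products is the idea of Parikh matrices [6], also used in [3]. The half-plane argument for locating zeros is of the kind used by Heilmann and Lieb [7]. The passage from zeros to local limit theorems is surveyed by Pitman [8].

### C. Outline of the Paper

Section II introduces normalized counts and their transfer matrices. Section III states and proves the main theorem. Section IV returns to the capacity bound.

## II. Preliminaries

### A. Notational Convention

We write $\log$ for the base-2 logarithm, $\ln$ for the natural one, and $\|\cdot\|$ for the Euclidean norm. A sequence $\mathbf x$ has length $|\mathbf x|$, prefixes $\mathbf x_{\le s}$ and $\mathbf x_{<s}$, and suffixes $\mathbf x_{>s}$. In Sections II and III, **the symbols $O$, $o$ and $\asymp$ are uniform in $F$ and in the sequences involved.**

Put
$$\delta=\sqrt{\frac{F-1}{F+1}},\quad p=1-\delta^2=\frac2{F+1},\quad w=\frac p\delta,\quad z=\Big\lceil \frac F2\Big\rceil,\quad \nu=1-\frac1{F^2}.$$
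Then
$$\frac{F-1}F<\delta<\frac F{F+1},\qquad Fp=1+\delta^2,\qquad \theta=Fp\,\delta^{F-1},\qquad \sqrt\nu=\frac{2\delta}{1+\delta^2}.\tag{1}$$

Our upper and lower estimates involve two constants, $\kappa:=\delta^{2z}(1+z^2w^2)$ and $\kappa'$. For odd $F$ we have $\kappa=\theta$, and we set $\kappa':=\theta$. For even $F$,
$$\kappa=\theta\sqrt{1+\frac1{4F^2(F^2-1)}},\qquad \kappa':=\theta\Big(1-\frac1{4F^2}\Big).\tag{2}$$
The derivative of $\ln\theta$ in $F$ is $1/F+\ln\delta<0$, so $\theta$ decreases to its limit $2/e$. It follows that $\kappa>2/e$ always, and that $\kappa\le3/4$ for $F\ge3$.

Let $\varphi_j$ be the centered normal density of variance $\nu j$, and let $\lambda_j=2\varphi_j(0)=\sqrt{2/(\pi\nu j)}$.

We use the following *local limit theorem* (see [8]). If $B$ is a sum of independent Bernoulli variables, then at every integer, the mass function of $B$ differs by $O(1/\operatorname{Var}B)$ from the normal density with the same mean and variance.

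### B. Normalized Counts

Define
$$G(\mathbf x,\mathbf y)=\#(\mathbf x,\mathbf y)\,p^{|\mathbf y|}\delta^{|\mathbf x|-|\mathbf y|}=\#(\mathbf x,\mathbf y)\,w^{|\mathbf y|}\delta^{|\mathbf x|}.$$
Let $G^*(\mathbf y)$ be its maximum over $|\mathbf x|=F|\mathbf y|$, and let $H(\mathbf y)\ge G^*(\mathbf y)$ be its supremum over inputs of all lengths. Both are invariant under reversing or complementing $\mathbf y$. By (1),
$$\gamma(n,F,\mathbf y)=\frac{\theta^m\rho(\mathbf y)}{G^*(\mathbf y)},\qquad \rho(\mathbf y):=\prod_i\rho_{\ell_i},\qquad \rho_\ell:=F^{-\ell}\binom{F\ell}{\ell}.\tag{3}$$

Given $\mathbf x$ and $j\ge1$, let $f_s$ be $w^j\delta^s$ times the number of occurrences of $\mathbf a_j$ that end at position $s$. Then
$$f_s=G(\mathbf x_{\le s},\mathbf a_j)-\delta\, G(\mathbf x_{<s},\mathbf a_j),\qquad G(\mathbf x,\mathbf a_j\mathbf y)=\sum_s f_s\,G(\mathbf x_{>s},\mathbf y).\tag{4}$$
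Put $L_j=\sup_{\mathbf x}\sum_sf_s$. By (4) and symmetry, attaching an alternating sequence of length $j$ to either end of $\mathbf y$ multiplies $H(\mathbf y)$ by at most $L_j$.

### C. Transfer Matrices

Let $U_s$ and $V_s$ be the sums of $G(\mathbf x_{\le s},\mathbf a_i)$ over even and odd $i\ge0$, respectively. Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. The column vector $v_s=(U_s,V_s)$ satisfies $v_0=\mathbf e_0$ and $v_s=A_{x_s}v_{s-1}$, where
$$A_0=\begin{pmatrix}\delta&0\\p&\delta\end{pmatrix},\qquad A_1=A_0^{\mathsf T}.$$
Write $A_{\mathbf x}=A_{x_t}\cdots A_{x_1}$ when $|\mathbf x|=t$.

Set $\varepsilon_s=\delta U_{s-1}-V_{s-1}$ if $x_s=0$, and $\varepsilon_s=\delta V_{s-1}-U_{s-1}$ if $x_s=1$. Expanding gives
$$\|v_s\|^2=\|v_{s-1}\|^2-p\,\varepsilon_s^2,\tag{5}$$
$$(U_{s-1}-V_{s-1})+(U_s-V_s)=\pm(1+\delta)\varepsilon_s.\tag{6}$$
Identity (5) holds for any starting vector, so both matrices are contractions. In particular, $H(\mathbf a_j)\le1$.

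The ratio $r_s=V_s/U_s$ is zero until the first $0$ of $\mathbf x$. From that position on,
$$r_s=r_{s-1}+w\ \ \text{if }x_s=0,\qquad 1/r_s=1/r_{s-1}+w\ \ \text{if }x_s=1.\tag{7}$$

**Lemma 1.** *If $|\mathbf x|\ge z$, every row and column of $A_{\mathbf x}$ has norm at most $\sqrt\kappa$. If $|\mathbf x|\ge2z$, every entry is at most $\kappa$.*

*Proof.* For $s\le z$, (7) gives $r:=r_{s-1}\le(s-1)w\le\delta$. By (5), step $s$ removes a fraction
$$\frac{p(\delta-r)^2}{1+r^2}\qquad\text{or}\qquad\frac{p(1-\delta r)^2}{1+r^2}$$
of the squared norm, according as $x_s=0$ or $1$. The first fraction is the smaller, and it decreases in $r\in[0,\delta]$. The all-zero input therefore loses the smallest fraction at each of these steps. Hence $\|v_z\|^2\le\|A_0^z\mathbf e_0\|^2=\kappa$, and later steps do not increase the norm.

The other column is symmetric. The rows follow because $A_{\mathbf x}^{\mathsf T}$ is a product of the same kind. For the entries, split $\mathbf x$ into two parts of length at least $z$ and apply Cauchy–Schwarz. ∎

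### D. Exponential Tilting

For real $\sigma$, define $\delta_\sigma\in(0,1)$ by $1/\delta_\sigma-\delta_\sigma=we^\sigma$, and put $p_\sigma=1-\delta_\sigma^2$. A superscript $\sigma$ means that $\delta,p,w$ are replaced by $\delta_\sigma,p_\sigma,we^\sigma$. Identities (4)–(7) remain valid, and
$$G^\sigma(\mathbf x,\mathbf y)=G(\mathbf x,\mathbf y)\,e^{\sigma|\mathbf y|-\Lambda(\sigma)|\mathbf x|/F},\qquad \Lambda(\sigma):=F\ln(\delta/\delta_\sigma).\tag{8}$$
We have $\Lambda'(\sigma)=Fe^\sigma/\sqrt{F^2-1+e^{2\sigma}}$. Thus, for $|\sigma|\le1$,
$$\Lambda'(\sigma)\asymp1,\qquad \Lambda(\sigma)=\sigma+\nu\sigma^2/2+O(|\sigma|^3),\qquad p_\sigma\asymp\ln(1/\delta_\sigma)\asymp1/F.$$
Moreover, $\Lambda$ is analytic and uniformly bounded on the complex disc $|\sigma|<1/10$.

## III. Worst-Case Duplication Ratio

Let $k(\mathbf y)$ be the number of indices $i$ with $y_i=y_{i+1}$. It vanishes exactly for the two alternating sequences.

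**Theorem 1.** *Let $F\ge2$ be an integer and let $n=Fm$.*

*(a) For every $m\ge1$, $\gamma(n,F)\ge0.9\,\theta^m$.*

*(b) There is a constant $m_0$, independent of $F$, such that for all $m\ge m_0$ and all $\mathbf y\in\{0,1\}^m$,*
$$\gamma(n,F,\mathbf y)\ge1.001^{k(\mathbf y)}\,\gamma(n,F,\mathbf a_m).$$

*(c) As $m\to\infty$, uniformly in $F$,*
$$\gamma(n,F)=c_{m,F}\sqrt{\frac{\pi\nu m}2}\;\theta^{m-1},$$
*where $c_{m,F}=1+o(1)$ for odd $F$, and $|c_{m,F}-1|\le1/(4F^2-1)+o(1)$ for even $F$.*

### A. Intuition

Cut $\mathbf y$ between every two equal neighbors. This leaves $k(\mathbf y)+1$ alternating *segments*. Each cut gains a factor of at least $2-1/F$ in $\rho(\mathbf y)$. We show that the cuts together gain less than this in $H(\mathbf y)$.

When there are many cuts, bounds on $L_j$ suffice. When there are few, $\mathbf y$ and $\mathbf a_m$ may be separated by only a constant factor. We then need the leading constant in $H(\mathbf a_j)\asymp j^{-1/2}$, and we need the variances of the segments to add. A local limit bound valid for all inputs supplies both.

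### B. The Cost of One Segment

Set $\mu=(1+\delta)\kappa$ if $F=2$, and $\mu=(1+\delta)\kappa+(2zp/3)^3$ if $F\ge3$.

**Lemma 2.** *We have $L_1=1+\delta$, and $L_j\le\mu$ for $j\ge2$. Moreover, for every $\mathbf x$ and $j\ge1$,*
$$\sum_sf_s\le2,\qquad \sum_sf_s\,|s/F-j|=O(\sqrt j).\tag{9}$$

*Proof.* First, $L_1=\sum_{s\ge1}p\delta^{s-1}=1+\delta$.

Let $j=2$. If the $i$-th one of $\mathbf x$ is preceded by $N$ zeros, it contributes $p\delta^{i-1}\cdot pN\delta^{N-1}$. By (1), the second factor is largest at $N=F$, where it equals $\theta$. Hence $L_2\le(1+\delta)\theta\le\mu$.

For general $j$, let $b$ be the last bit of $\mathbf a_j$. On nonnegative vectors define
$$\Psi(v)=\sup_{\mathbf x'}\langle\mathbf e_b,A_{\mathbf x'}v\rangle,$$
where $\mathbf x'$ may be empty. This function is convex, homogeneous and monotone. It satisfies $\langle\mathbf e_b,v\rangle\le\Psi(v)\le\|v\|$, and it does not increase under $A_0$ or $A_1$.

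Form $\tilde v_s\le v_s$ by keeping only the terms $G(\mathbf x_{\le s},\mathbf a_i)$ with $i<j$. If $x_s\ne b$, then $\tilde v_s=A_{x_s}\tilde v_{s-1}$ and $f_s=0$. If $x_s=b$, let $\alpha\in[0,1]$ be the share of the term $i=j-1$ in $\langle\mathbf e_b,\tilde v_{s-1}\rangle$, with $\alpha=0$ if this coordinate vanishes. Then
$$\tilde v_s=(1-\alpha)A_b\tilde v_{s-1}+\alpha\delta\,\tilde v_{s-1},\qquad f_s=p\alpha\langle\mathbf e_b,\tilde v_{s-1}\rangle.$$
Convexity gives $\Psi(\tilde v_s)\le(1-\alpha(1-\delta))\Psi(\tilde v_{s-1})$. In both cases, therefore,
$$f_s\le(1+\delta)\big(\Psi(\tilde v_{s-1})-\Psi(\tilde v_s)\big).\tag{10}$$

By (10) and Lemma 1, $\sum_{s>2z}f_s\le(1+\delta)\kappa$. The remaining terms total at most $p^j\#(\mathbf x_{\le2z},\mathbf a_j)$, which is zero if $F=2$ and $j\ge3$. For $F\ge3$, put $\omega=2zp\le2$. A sequence with $N_0$ zeros and $N_1$ ones contains $010$ at most $N_1N_0^2/4$ times and $0101$ at most $N_0^2N_1^2/4$ times. So the remaining terms total at most $\omega^3/27$, $\omega^4/64$ and $\omega^j/j!$ for $j=3$, $j=4$ and $j\ge5$, respectively. All three are at most $\omega^3/27$, which proves $L_j\le\mu$.

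Summing (10) from $s=1$ gives $\sum_sf_s\le2$. This argument also applies after tilting, so
$$\sum_sf_s\,e^{\sigma j-\Lambda(\sigma)s/F}\le2.$$
For $\sigma=\pm j^{-1/2}$, the exponent is $-\Lambda(\sigma)(s/F-j)+O(1)$, with $|\Lambda(\sigma)|\asymp j^{-1/2}$. Adding the two inequalities gives the second part of (9). ∎

### C. A Local Limit Bound for All Inputs

Given $\mathbf x$ and $j$, let $Z$ be the coordinate of $A_{\mathbf x}\mathbf e_0$ that contains the term $G(\mathbf x,\mathbf a_j)$. Both $Z$ and its tilted versions $Z^\sigma$ are at most $1$. We first show that if $Z$ is not too small, then no $Z^\sigma$ with $|\sigma|\le1$ is exponentially small.

**Lemma 3.** *Let $j\ge2$, $t=|\mathbf x|\le2Fj$ and $Z\ge1/j$. Then $\ln Z^\sigma\ge-O(\sqrt{j\ln j})$ for $-1\le\sigma\le1$.*

*Proof.* Put $E_s=|\varepsilon_s|/(U_{s-1}+V_{s-1})$. By (5), $\|v_s\|^2\le(1-pE_s^2)\|v_{s-1}\|^2$. Hence $p\sum_sE_s^2\le2\ln j$, and Cauchy–Schwarz gives
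$$\sum_sE_s=O(F\sqrt{j\ln j}).\tag{11}$$

Let $\zeta_s=(-1)^{x_s}$, $\eta_s=(V_s-U_s)/(V_s+U_s)$ and $\eta_*=(1-\delta)/(1+\delta)\asymp1/F$. We claim that
$$\eta_s-\eta_{s-1}=2\eta_*\big(\zeta_s+O(E_s)\big),\qquad \eta_s+\eta_{s-1}=O(E_s).\tag{12}$$
By symmetry, suppose $x_s=0$. Then $u:=U_{s-1}/(U_{s-1}+V_{s-1})$ equals $1/(1+\delta)+O(E_s)$. Consequently
$$\eta_{s-1}=1-2u=-\eta_*+O(E_s),\qquad \eta_s-\eta_{s-1}=\frac{2pu^2}{\delta+pu}=2\eta_*+O(pE_s),$$
which proves (12).

Consider a Markov chain on $\{-1,1\}$ with $X_0=-1$. It sets $X_s=\zeta_s$ with probability $p_\sigma$, and otherwise sets $X_s=X_{s-1}$. Identify the states $-1,1$ with $\mathbf e_0,\mathbf e_1$. Each nonzero entry of $A^\sigma_{x_s}$ is then the corresponding transition probability times $\delta_\sigma^{\zeta_s(X_{s-1}+X_s)/2}$. Writing $\xi_s=\mathbb EX_s$, Jensen's inequality gives
$$\ln(U_t^\sigma+V_t^\sigma)=\ln\mathbb E\prod_s\delta_\sigma^{\zeta_s(X_{s-1}+X_s)/2}\ge-O(1/F)\sum_s|\xi_{s-1}+\xi_s|.\tag{13}$$

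We have $\xi_s=(1-p_\sigma)\xi_{s-1}+p_\sigma\zeta_s$. Put $c=p_\sigma/(2\eta_*)=O(1)$ and $D_s=\xi_s-c\eta_s$. The first part of (12) yields
$$D_s=(1-p_\sigma)D_{s-1}+p_\sigma\big(O(E_s)-c\eta_{s-1}\big).$$
By the second part, $Y_s=D_s+D_{s-1}$ satisfies
$$Y_s=(1-p_\sigma)Y_{s-1}+p_\sigma\, O(E_s+E_{s-1})\qquad(s\ge2).$$
Thus $\sum_s|Y_s|=O(F+\sum_sE_s)$. Since $\xi_{s-1}+\xi_s=Y_s+O(E_s)$, (11) and (13) give $\ln(U_t^\sigma+V_t^\sigma)\ge-O(\sqrt{j\ln j})$.

Finally, induction in (7) shows that $e^{-|\sigma|}r_t\le r_t^\sigma\le e^{|\sigma|}r_t$. Tilting therefore changes the share of $Z$ in $U_t+V_t$ by a factor of at most $e$. Before tilting, that share is at least $1/(\sqrt2\,j)$. The lemma follows. ∎

**Lemma 4.** *As $j\to\infty$, uniformly in $F$ and $\mathbf x$,*
$$G(\mathbf x,\mathbf a_j)\le2Z\,\varphi_j(|\mathbf x|/F-j)+o(j^{-1/2}).\tag{14}$$
*The same bound holds with $\kappa$ in place of $Z$.*

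*Proof.* Suppose (14) fails. Then along some sequence of triples $(j,F,\mathbf x)$ with $j\to\infty$, the left side exceeds the main term by a fixed positive multiple of $j^{-1/2}$. Eventually $Z\ge G(\mathbf x,\mathbf a_j)\ge1/j$.

Put $T=|\mathbf x|/F$. By (8) and $G^\sigma(\mathbf x,\mathbf a_j)\le1$, we have $\sigma j-T\Lambda(\sigma)\le\ln j$. Taking small fixed $\sigma$ of both signs shows that $T/j\to1$.

Let $J$ be a random variable with $\mathbb P(J=i)=G(\mathbf x,\mathbf a_i)/Z$ for $i\equiv j\pmod2$. We determine the form of its distribution, its variance and its mean.

*Distribution.* Regard $U_s/\delta^s$ and $V_s/\delta^s$ as polynomials in a complex variable $w$, and suppose $\operatorname{Re}w>0$. By (7), $\operatorname{Re}r_s>0$ from the first $0$ of $\mathbf x$ onward. Each later step multiplies $U_s/\delta^s$ by $1$ or by $r_{s-1}(1/r_{s-1}+w)\ne0$. So neither final polynomial vanishes at $w$. One is even and the other odd, so all their zeros lie on the imaginary axis. Factoring shows that $J$ is distributed as $i_0+2\sum_lB_l$, where $i_0\ge0$ is a constant and the $B_l$ are independent Bernoulli variables.

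*Variance.* Let $K(\sigma)=\ln\mathbb Ee^{\sigma J}$. By (8),
$$K(\sigma)-T\Lambda(\sigma)=\ln Z^\sigma-\ln Z.\tag{15}$$
By Lemma 3, this is $o(j)$ on $[-1,1]$. In particular, $\mathbb EJ\le K(1)=O(j)$. The formula
$$K(\sigma)=i_0\sigma+\sum_l\ln\big(1+(e^{2\sigma}-1)\mathbb EB_l\big)$$
extends $K$ analytically to $|\sigma|<1/10$, with $|K|\le\mathbb EJ=O(j)$ there. By Vitali's theorem, $(K-T\Lambda)/j\to0$ locally uniformly on this disc. Differentiating twice at zero gives $\operatorname{Var}J=\nu j+o(j)$. The local limit theorem now yields
$$G(\mathbf x,\mathbf a_j)=Z\big(2\varphi_j(\mathbb EJ-j)+o(j^{-1/2})\big).\tag{16}$$
By our choice of sequence, $Z$ is therefore bounded away from zero.

*Mean.* Fix $M>0$ and put $\sigma=\pm M/\sqrt j$ in (15). The bound on $K$ in the disc controls the Taylor remainder, so
$$\pm M(\mathbb EJ-T)/\sqrt j+o(1)\le\ln(1/Z).$$
The right side is bounded independently of $M$. Hence $\mathbb EJ=T+o(\sqrt j)$, and (16) contradicts our choice of sequence. This proves (14).

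For the last assertion, Lemma 1 gives $Z\le\kappa$ when $|\mathbf x|\ge2z$. When $|\mathbf x|<2z$, the main term in (14) is itself $o(j^{-1/2})$. ∎

### D. Sequences with Few Segments

Call the leftmost longest segment of $\mathbf y$ its *main segment*. Among the other segments, let

- $k_1\le2$ count those of length one at an end of $\mathbf y$,
- $k_2$ count the remaining ones of length one,
- $k_3$ count those of length at least two.

Thus $k(\mathbf y)=k_1+k_2+k_3$.

**Lemma 5.** *If $k(\mathbf y)$ is bounded and $m=|\mathbf y|\to\infty$, then*
$$H(\mathbf y)\le\big(\kappa(1+\delta)^{k_1+k_2}\mu^{k_3}+o(1)\big)\lambda_m.$$

*Proof.* It suffices to work along a sequence of pairs $(F,\mathbf y)$ for which the number of segments is constant and each segment length is either $o(m)$ or $\asymp m$. Say that $\mathbf u$, of length $l\asymp m$, has *profile* $c$ if
$$G(\mathbf x,\mathbf u)\le2c\,\varphi_l(|\mathbf x|/F-l)+o(m^{-1/2})\quad\text{uniformly in }\mathbf x.$$
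Profiles are invariant under reversal and complementation. By Lemma 4, the main segment has profile $\kappa$. We attach the other segments one at a time. It is enough to show that passing from $\mathbf u$ to $\mathbf a_j\mathbf u$ multiplies a bounded profile by at most $1+\delta$ if $j=1$, and by at most $\mu$ otherwise.

Put $\psi(s)=\varphi_l((|\mathbf x|-s)/F-l)$ and $\Phi=\varphi_{j+l}(|\mathbf x|/F-j-l)$. By (4) and (9),
$$G(\mathbf x,\mathbf a_j\mathbf u)\le2c\sum_sf_s\psi(s)+o(m^{-1/2}).$$
The function $\psi$ has Lipschitz constant $O(1/(Fm))$.

*Case $j=o(m)$.* By (9),
$$\sum_sf_s\psi(s)\le L_j\psi(Fj)+O(\sqrt j/m)=L_j\Phi+o(m^{-1/2}).$$
Lemma 2 gives the required factor.

*Case $j\asymp m$.* Keeping $\psi$ and $\Phi$ fixed, extend $\mathbf x$ arbitrarily to an infinite sequence. This can only increase $\sum_sf_s\psi(s)$. Put $g_s=G(\mathbf x_{\le s},\mathbf a_j)$, and let $Z_s$ be the coordinate of $v_s$ containing $g_s$. By (4) and (9), $(1-\delta)\sum_sg_s\le2$. Summation by parts gives
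$$\sum_sf_s\psi(s)=\sum_sg_s\big(\psi(s)-\delta\psi(s+1)\big)=(1-\delta)\sum_sg_s\psi(s)+O(1/m).$$
Since $\sum_s\psi(s)=O(F)$, Lemma 4 bounds this by
$$2(1-\delta)\sum_sZ_s\chi(s)+o(m^{-1/2}),\qquad \chi(s):=\varphi_j(s/F-j)\psi(s).\tag{17}$$

The Gaussian function $\chi$ has integral $F\Phi$, and its maximum and total variation are $O(1/m)$. Hence $\sum_s\chi(s)\le F\Phi+O(1/m)$ and $\sum_s\chi(s)^2=O(Fm^{-3/2})$.

By Lemma 1, $U_s+V_s\le\sqrt{2\kappa}$ for $s\ge z$. Together with (6), this gives
$$Z_{s-1}+Z_s\le\sqrt{2\kappa}+|\varepsilon_s|\qquad(s>z).$$
Also $\sum_s\varepsilon_s^2\le1/p$ by (5). The terms with $s\le z$ contribute $O(F/m)$, so Cauchy–Schwarz yields
$$\sum_sZ_s\chi(s)=\frac12\sum_s(Z_{s-1}+Z_s)\chi(s)+O(1/m)\le\sqrt{\kappa/2}\,F\Phi+O(Fm^{-3/4}).$$
By (17), the profile is multiplied by at most
$$F(1-\delta)\sqrt{2\kappa}=\frac{1+\delta^2}{1+\delta}\sqrt{2\kappa}\le(1+\delta)\kappa\le\mu.$$
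Here we used $(1+\delta^2)/(1+\delta)^2<0.54<\sqrt{\kappa/2}$. ∎

The factor $1+\delta$ for a single bit is slightly larger than $2-1/F$. When $k_3=0$, we need the following sharper estimate.

**Lemma 6.** *As $j\to\infty$, $H(0\mathbf a_j)\le\big(\sqrt{\kappa(1+\delta^2)}+o(1)\big)\lambda_j$.*

*Proof.* We have
$$G(\mathbf x,0\mathbf a_j)=\sum_{s:\,x_s=0}p\delta^{s-1}G(\mathbf x_{>s},\mathbf a_j).$$
Put $t=|\mathbf x|-z$. By Lemma 4, the terms with $s>t$ total $o(j^{-1/2})$, so we may assume $t\ge1$. Define vectors by $q_0=0$ and
$$q_s=A_{x_s}q_{s-1}+\mathbf 1\{x_s=0\}\,p\delta^{s-1}\mathbf e_0.$$
By (14), the terms with $s\le t$ total at most $\lambda_j$ times a coordinate of $A_{\mathbf x_{>t}}q_t$, plus $o(j^{-1/2})$. By Lemma 1, that coordinate is at most $\sqrt\kappa\,\|q_t\|$.

Put $\hat q_s=q_s+\delta^{s+1}\mathbf e_0$. If $x_{s+1}=1$, then $\hat q_{s+1}=A_1\hat q_s$, and the norm does not increase. If $x_{s+1}=0$, then $\hat q_{s+1}=A_0\hat q_s+p\delta^s(1,-\delta)$. In that case, with $\varepsilon=\langle\hat q_s,(\delta,-1)\rangle$, expansion gives
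$$\|\hat q_{s+1}\|^2-\|\hat q_s\|^2=p\delta^{2s}-p(\varepsilon-\delta^{s+2})^2\le p\delta^{2s}.$$
Therefore $\|q_t\|^2\le\|\hat q_t\|^2\le\delta^2+\sum_{s\ge0}p\delta^{2s}=1+\delta^2$. ∎

### E. Verification of Tightness for the Alternating Sequence

**Lemma 7.** *As $m\to\infty$, $(\kappa'-o(1))\lambda_m\le G^*(\mathbf a_m)\le(\kappa+o(1))\lambda_m$.*

*Proof.* The upper bound follows from Lemma 4. For the lower bound, let $b$ be the last bit of $\mathbf a_m$ and take
$$\mathbf x=0^g\,\mathbf a_N\,b^{g'},\qquad g=z-1,\qquad N=n-g-g'.$$
Choose $g'\in\{z-1,z\}$ so that $N\equiv m\pmod2$. For odd $F$, this gives $g'=z-1$.

An occurrence of $\mathbf a_m$ in $\mathbf a_N$ is a list $s_1<\dots<s_m$ with $s_l\equiv l\pmod2$. Mapping $s_l$ to $(s_l+l)/2$ shows that there are $\binom Mm$ of them, where $M=(N+m)/2$. Counting the occurrences that use at most one of the added bits at each end gives
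$$\#(\mathbf x,\mathbf a_m)\ge\binom Mm+(g+g')\binom{M-1}{m-1}+gg'\binom{M-2}{m-2}.$$
Since $pM=m+O(1)$, the local limit theorem and (1) give, for $i=0,1,2$,
$$\binom{M-i}{m-i}p^{m-i}(1-p)^{M-m}=\frac{1+o(1)}{\delta\sqrt{2\pi m}}=\frac{(1+o(1))\lambda_m}{1+\delta^2}.$$
Hence
$$G(\mathbf x,\mathbf a_m)\ge(1-o(1))\,\frac{\delta^{g+g'}(1+gp)(1+g'p)}{1+\delta^2}\,\lambda_m.$$
The fraction equals $\kappa'$ if $F$ is odd, and also if $F$ is even and $g'=z$. If $F$ is even and $g'=z-1$, it equals $\kappa'(2F-1)/(\delta(2F+1))>\kappa'$. ∎

For $F=2$ and $m=7$, this construction gives $120+84=204$ occurrences. That is the exact maximum reported in [1, Table II].

### F. Proof of Theorem 1

Put $\beta=\rho_2=2-1/F$ and $k=k(\mathbf y)$. The quotient
$$\frac{\rho_{\ell+1}}{\rho_\ell}=\prod_{i=1}^{F-1}\frac{F\ell+i}{(F-1)\ell+i}$$
increases with $\ell$. Also $\rho_3/\beta^2=(9F^2-9F+2)/(8F^2-8F+2)\ge10/9$. Since $k_2=\sum_i\max(\ell_i-2,0)$, we obtain
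$$\rho(\mathbf y)\ge\beta^k(10/9)^{k_2}.\tag{18}$$

The table gives upper bounds on four constants.

| | $F=2$ | $F=3$ | $F=4$ | $F\ge5$ |
|---|---|---|---|---|
| $P=\kappa/\kappa'$ | 1.078 | 1 | 1.017 | 1.008 |
| $Q=(1+\delta)/\beta$ | 1.052 | 1.025 | 1.015 | 1.019 |
| $R=\mu/\beta$ | 0.818 | 0.946 | 0.842 | 0.929 |
| $S=\sqrt{(1+\delta^2)/\kappa}\,/\beta$ | 0.873 | 0.849 | 0.838 | 0.916 |

The first three columns follow by substitution, with $\kappa=7/9$, $3/4$ and $93/125$. For the last column, (2) shows that $P$ is largest at $F=6$, and (1) gives $Q<1+1/((F+1)(2F-1))$. The other two entries follow from $R\le\frac34Q+\frac8{27\beta}$, $S\le\sqrt e/\beta$ and $\beta\ge1.8$. Thus, for every $F$,
$$Q>1,\qquad \max(0.9Q,\,R)\le0.95,\qquad \max(PQ^2R,\,PQS)\le0.994.\tag{19}$$

*Part (a).* Let $j\ge m/(k+1)$ be the length of the main segment. Lemma 2 and (18) give
$$\frac{H(\mathbf y)}{\rho(\mathbf y)}\le H(\mathbf a_j)\,Q^{k_1}(0.9Q)^{k_2}R^{k_3}.\tag{20}$$
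This is at most $Q^2<1/0.9$, so (3) proves (a).

*Part (b).* By (3) and Lemma 7,
$$\Gamma:=\frac{\gamma(n,F,\mathbf a_m)}{\gamma(n,F,\mathbf y)}\le\frac{(1+o(1))H(\mathbf y)}{\kappa'\lambda_m\,\rho(\mathbf y)}.$$
Lemma 4 and $H(\mathbf a_j)\le1$ imply $H(\mathbf a_j)=O(j^{-1/2})$ for all $j\ge1$. For large $m$, (20) therefore gives $\Gamma=O(\sqrt{k+1}\,0.95^k)$. This is at most $1.001^{-k}$ once $k$ exceeds an absolute constant $k_0$. If $k=0$, then $\Gamma=1$. It remains to treat $1\le k\le k_0$.

If $k_3\ge1$, Lemma 5 and (18) give
$$\Gamma\le PQ^{k_1}(0.9Q)^{k_2}R^{k_3}+o(1).$$

If $k_3=0$, then $k_1\ge1$. Up to reversal and complementation, $\mathbf y$ is obtained from $0\mathbf a_{m-k}$ by attaching $k-1$ single bits at the ends. Lemmas 2 and 6, with (18), give
$$\Gamma\le PSQ^{k_1-1}(0.9Q)^{k_2}+o(1).$$

In both cases, (19) yields $\Gamma\le0.994\cdot0.95^{\max(k-3,0)}+o(1)$. Since $0.994\cdot1.001^3<1$, we have $\Gamma\le1.001^{-k}$ for all large $m$. Every error term is uniform in $F$, so the threshold is absolute.

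*Part (c).* By (b) and (3), $\gamma(n,F)=\theta^m/G^*(\mathbf a_m)$ for $m\ge m_0$. Lemma 7 gives
$$\theta/\kappa-o(1)\le c_{m,F}\le\theta/\kappa'+o(1).$$
For odd $F$, both ratios equal $1$. For even $F$, (2) shows that both lie within $1/(4F^2-1)$ of $1$. ∎

## IV. Consequences for the Binary Deletion Channel

### A. Existing Capacity Bounds

Pinto and Ribeiro [9] proved $C(d)\le0.3578(1-d)$ for $d\ge0.64$. Soysal [10] obtained $C(d)\le(1-d)/4$ for $d\ge0.65$; see also the numerical bounds of Papailiopoulos [11]. We do not improve these bounds. We use them to measure what an exact evaluation of the ML bound could achieve.

### B. A Lower Bound on the ML Bound

In [1], Hypothesis 2 is used to replace $\overline\#$ by $\overline\#_{\rm dup}$ inside a sum over all outputs. Such a replacement could conceivably remain accurate even though it fails for individual outputs. A short renewal argument shows that it does not.

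**Theorem 2.** *Fix an integer $F\ge2$ and let $d=1-1/F$. Then*
$$\overline C(d)>\lim_{m\to\infty}\frac1{Fm}\log\sum_{\mathbf y\in\{0,1\}^m}\overline\#_{\rm dup}(\mathbf y)-h(d)=1-d\log\frac{1+d}d>0.278(1-d).$$

*Proof.* Let $T(u)=\sum_{\ell\ge1}\binom{F\ell}\ell u^\ell$. The generalized binomial series [12, Sec. 5.4] gives $1+T(u)=1/(1-Fq)$ when $u=q(1-q)^{F-1}$ and $0\le q<1/F$. Thus $T(u_0)=1$ at
$$u_0=(2F-1)^{F-1}/(2F)^F.$$
The duplication sums have generating function $2T/(1-T)$. By the renewal theorem, they grow as a constant times $u_0^{-m}$. Substituting $u_0$ gives the stated limit.

By Theorem 1, there is an $l$ with $\overline\#(\mathbf a_l)=gF^l$ for some $g>1$, at input length $Fl$. Consider the outputs whose first run has length at least two. Each splits uniquely into blocks, where a block is a run of length at least two together with all the runs of length one that immediately follow it. Under duplication, the blocks have generating function
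$$\frac{T(u)-Fu}{1-Fu},$$
which equals $1$ at $u_0$.

In each block with exactly $l$ runs of length one, replace their duplicated image by an optimal input of length $Fl$. Occurrence counts are supermultiplicative under concatenation. We therefore still have a lower bound on $\overline\#$ after adding $(g-1)(T(u)-Fu)(Fu)^l$ to the block generating function. The new function reaches $1$ at some $u_1<u_0$, so $\sum_{\mathbf y}\overline\#(\mathbf y)=\Omega(u_1^{-m})$. Appending one output bit and fewer than $F$ input bits covers the lengths $n$ not divisible by $F$. This proves the first inequality.

Finally, $1-d\log(1+1/d)$ is convex in $d$. Its tangent at $d=1$ is $(1-\frac12\log e)(1-d)>0.278(1-d)$. ∎

At $d=1-1/F$ with $F\ge3$, even an exact solution of the MDM problem therefore cannot bring $\overline C(d)$ down to the bound of [10].

## V. Conclusion

For every integer $F\ge2$, the worst duplication ratio has order $\sqrt m\,\theta^m$. This refutes Hypothesis 2 and gives the correct exponent. Hypothesis 1 holds for all $m\ge m_0$, with only the two alternating minimizers.

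Our proof gives no numerical value of $m_0$, so it leaves Hypothesis 1 unsettled for smaller $m$. Some threshold is necessary for uniqueness, since all ratios equal one when $F=2$ and $m=4$ [1, Table I]. The exact leading constant for even $F$ also remains to be found.

## References

[1] T. Li, "Maximum likelihood upper bounds on the capacities of discrete information stable channels," arXiv:1805.07022, 2018.

[2] K. Menon and A. Singh, "Subsequence frequency in binary words," arXiv:2306.07870, 2023.

[3] R. Kenyon, "Patterns in sequences," arXiv:2601.04078, 2026.

[4] G. Bruda, "Enumerating binary words restricted by subsequence frequency," arXiv:2607.02578, 2026.

[5] S. R. Srinivasavaradhan, M. Du, S. Diggavi, and C. Fragouli, "Algorithms for reconstruction over single and multiple deletion channels," arXiv:2005.14388, 2020.

[6] A. Mateescu, A. Salomaa, K. Salomaa, and S. Yu, "A sharpening of the Parikh mapping," *RAIRO Theor. Inform. Appl.*, vol. 35, pp. 551–564, 2001.

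[7] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, pp. 190–232, 1972.

[8] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combin. Theory Ser. A*, vol. 77, pp. 279–303, 1997.

[9] M. Pinto and J. Ribeiro, "Improved capacity upper bounds for the deletion channel using a parallelized Blahut-Arimoto algorithm," arXiv:2604.05867, 2026.

[10] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351, 2026.

[11] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412, 2026.

[12] R. L. Graham, D. E. Knuth, and O. Patashnik, *Concrete Mathematics*, 2nd ed. Addison-Wesley, 1994.
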